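# On Participation and Team Stability in Logit Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical models of partnerships give each individual her own taste shocks. Nobody then has a clone, and a stable matching may fail to exist. We ask how likely it is to exist in the separable logit model with transferable utility, when teams have $k$ members of distinct types. We let the population, and then the number $m$ of types, go to infinity. We assume that types have comparable sizes, that no team composition is disproportionately frequent, and that a nonvanishing share of each type stays out of teams. The answer has a sharp threshold. Suppose that a share $q$ of every type joins a team. If $q<k/(2k-2)$, the probability of existence stays bounded away from zero, and we give it in closed form. If $q>k/(2k-2)$, it is exponentially small in $m^k$. Pairs never cross this threshold; teams of three cross it at 75%.

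## 1 Introduction

Many productive teams bring together people with different skills: a surgeon, an anesthetist and a nurse, or the founders of a firm. Matching models with transferable utility describe who works with whom and how the proceeds are shared. Outside the bipartite case, however, these models may have no stable matching.

Chiappori, Galichon and Salanié (2019, hereafter CGS) showed that close substitutes remove this difficulty for pairs. If the population consists of types of identical individuals, and each type has an even number of members, then a stable matching exists. CGS conjectured that their cloning method extends to larger teams. For empirical work they proposed the *separable* model, in which each individual also has idiosyncratic tastes over the types of her partners. Their description of that model is conditional on the existence of a stable matching.

This condition raises a question. With continuously distributed tastes no two individuals are identical, so cloning says nothing. How likely is it that a large separable market has a stable matching, and what features of the market make it likely?

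We answer this question for the logit model of Choo and Siow (2006), extended to teams of size $k$. We first let the population grow, and then the number $m$ of types. We assume that the market is *diffuse*: types have comparable sizes, no team composition is disproportionately frequent, and a nonvanishing share of each type stays out of mixed teams, meaning teams of $k$ distinct types. Suppose for now that only mixed teams can form.

Our first result is that the probability of existence depends asymptotically on a single $m\times m$ matrix $T$, which is read off the matching patterns. Up to a vanishing error, the probability is
$$\sqrt{\det(I-T)/\det(I+T)}$$
if the spectral radius of $T$ is below one, and zero otherwise.

Our second result is that the collapse is severe. When the spectral radius exceeds one by a fixed margin, the probability is $\exp(-\Theta(m^k))$.

If all types have the same participation rate $q$, the spectral radius equals one exactly when
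$$q=\frac{k}{2(k-1)}.$$
This threshold does not depend on who teams up with whom. It equals $1$ for pairs, $3/4$ for triples and $2/3$ for teams of four, and it decreases to $1/2$.

Finally, each type that may also form teams within itself divides the probability by $k$. This extension covers the roommate problem of CGS.

**Existing literature.** Kaneko and Wooders (1982) obtain stability by replication, and Azevedo, Weyl and White (2013) obtain equilibrium in continuum markets. Galichon and Salanié (2022) develop the separable model with a continuum of individuals. Ciscato, Galichon and Goussé (2020) apply a one-population logit model to same-sex marriage, and Chiappori, Nguyen and Salanié (2026) survey recent work. Kanoria, Saban and Sethuraman (2014) study the core of finite separable markets in the bipartite case, where existence is automatic. Without transfers, Chin and Michelen (2026) prove that a uniformly random roommate problem typically has no stable matching.

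Danilov, Koshevoy and Murota (2001) and Baldwin and Klemperer (2019) show that existence for *all* valuations in a class is governed by unimodularity. Our markets are generally not unimodular, and the issue is how often this matters. Work on random integer programs (Dyer and Frieze 1989; Borst, Dadush and Mikulincer 2023) bounds the integrality gap, whereas we need the probability that the gap is zero.

We borrow several tools. Our preliminary formula for a fixed set of types adapts the basis-by-basis density calculation of Koenker and Bassett (1978). It weights bases by squared determinants, as in Kalai (1983), Kenyon (2011) and Mészáros (2023). We also use the forest algorithm of Wilson (1996), the threshold construction of Sellke (1983), and a standard halving argument. To our knowledge, the participation threshold and the formulas on either side of it are new.

## 2 A Simple Example

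This section gives the intuition. The formulas in it follow from the results of Section 4.

### 2.1 A Triangle

Take three types of equal size. Only pairs of different types can form, and all three kinds of pair have the same systematic surplus. There are three transfers to determine, one for each kind of pair. If individuals were divisible, market-clearing transfers could be pinned down by three individuals, each indifferent between two options.

Usually these individuals need not be divided. The exception is a triangle, in which one individual of each type is indifferent between the two other types. Market clearing then fixes three integers,
$$\mu_{12}+\mu_{13},\qquad \mu_{12}+\mu_{23},\qquad \mu_{13}+\mu_{23},$$
where $\mu_{xy}$ counts the pairs of types $x$ and $y$. This system has determinant $\pm2$. It has an integer solution only when the three integers have an even sum, which happens half of the time.

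If a share $q$ of each type is matched, the probability of existence converges to
$$1-\frac{q^3}{2(4-3q)^2}.$$
It is always above $1/2$, and it tends to neither zero nor one as the population grows.

### 2.2 Chains of Indifference

Now consider teams of size $k$ and many types. Think of $k-1$ of the transfers in each team composition as set by indifferent individuals, and of the last one as set by the budget constraint.

An indifferent individual compares her position with an alternative. With probability $1-q$ the alternative is to stay single, and the chain of comparisons ends. Otherwise it is a position in another composition. With probability $(k-1)/k$, that position's transfer depends on one more indifferent individual. With probability $1/k$, it is set by the budget constraint and depends on $k-1$ of them.

Each comparison therefore leads on average to $2q(k-1)/k$ others. When this number is below one, chains die out and rarely close into cycles. When it is above one, cycles proliferate and create large determinants.

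### 2.3 Three Professions

Let each team need one member from each of three professions. Each profession has $m/3$ types of equal size, and all compositions have the same systematic surplus, chosen so that a share $q$ of the population is in a team. As the population and then $m$ grow, the probability of existence tends to
$$\frac{3-q}{3-3q}\sqrt{1-\frac{4q}{3}}\quad\text{if }q<\tfrac34,$$
and to zero if $\tfrac34\le q<1$.

| Participation rate $q$ | 0.25 | 0.50 | 0.60 | 0.70 | 0.74 | 0.75 |
|---|---|---|---|---|---|---|
| Probability of existence | 0.998 | 0.962 | 0.894 | 0.660 | 0.335 | 0 |

## 3 The Formal Setting

There is a set $\mathcal X$ of $m$ types. The population has $N$ individuals, of whom $n_x$ have type $x$. As $N\to\infty$, $n_x/N\to f_x>0$. The team size $k\ge2$ is fixed.

### 3.1 Teams and Stability

A *mixed team* has $k$ members of distinct types. Its *composition* is its set of types, and must belong to a given family $\mathcal T$ of $D$ subsets of $\mathcal X$ of size $k$. In addition, $\ell\ge0$ of the types may form *same-type teams* of $k$ members.

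The *options* of an individual of type $x$ are:

- staying single;
- taking the *slot* $(x,\tau)$, for some $\tau\in\mathcal T$ that contains $x$;
- joining a same-type team, if type $x$ may form them.

**Assumption 1.** Individual $i$ has a shock $\varepsilon^i_s$ for each of her options $s$. All shocks are independent standard type I extreme value variables. The surplus of a team is a systematic term, which depends only on the types of its members, plus the members' shocks for the corresponding options. A single individual gets her shock for staying single.

We write $\Phi_\tau$ for the systematic term of composition $\tau$. For $k=2$, this is the logit case of the separable roommate model of CGS.

A *matching* partitions the population into permitted teams and singles. It is *stable* if there are payoffs $(u_i)$ such that every permitted team and every single individual receives at least its surplus, with equality for those in the matching. We write $P_N$ for the probability that a stable matching exists.

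### 3.2 The Limit Market

Within each composition, transfers sum to zero. Take the transfers of $k-1$ of its slots as coordinates. This gives a vector $\alpha\in\mathbb R^d$, with $d=(k-1)D$.

Slot $s$ receives $a_s\cdot\alpha$, where $a_s\in\mathbb Z^d$ is either a unit vector or minus the sum of $k-1$ unit vectors. For all other options, set $a_s=0$. The systematic utility of slot $s=(x,\tau)$ is
$$U_s(\alpha)=\Phi_\tau/k+a_s\cdot\alpha .$$
The systematic utility is zero for a single, and one $k$-th of the systematic term for a member of a same-type team. Type $x$ chooses option $s$ with probability $p_s(\alpha)$, proportional to $e^{U_s(\alpha)}$.

The limit market clears at the minimizer $\alpha^*$ of
$$\Psi(\alpha)=\sum_x f_x\log\sum_{s\text{ option of }x}e^{U_s(\alpha)} .$$
This function is strictly convex. It is coercive because everyone can stay single and every nonzero $\alpha$ gives some slot a positive transfer.

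Write $p_s=p_s(\alpha^*)$. Market clearing says that $\mu_\tau=f_xp_{x\tau}$ is the same for all $x\in\tau$. The *participation rate* of type $x$ is
$$q_x=\sum_{\tau\ni x}p_{x\tau}.$$
As usual in logit models, any positive matching pattern that respects the population sizes arises from some systematic surplus. We therefore state our assumptions directly on the matching pattern.

### 3.3 Margins and Bases

A *margin* $e=\{s,s'\}$ is a pair of distinct options of the same type $x$. Fix an order for each margin, and set
$$b_e=a_{s'}-a_s,\qquad \lambda_e=f_xp_sp_{s'} .$$
The weight $\lambda_e$ is the density of individuals who are indifferent between $s$ and $s'$ and prefer them to all other options.

For a set $B$ of $d$ margins, we also write $B$ for the matrix with columns $(b_e)_{e\in B}$, and we put $\lambda^B=\prod_{e\in B}\lambda_e$. The set is a *basis* if $\det B\ne0$. The Hessian of $\Psi$ at $\alpha^*$ is $H=\sum_e\lambda_eb_eb_e^{\top}$. By the Cauchy–Binet formula,
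$$\det H=\sum_B(\det B)^2\lambda^B .$$

## 4 Stability in Large Numbers

### 4.1 A Fixed Set of Types

We begin with a preliminary reduction.

**Proposition 1.** *Under Assumption 1,*
$$\lim_{N\to\infty}P_N=k^{-\ell}\rho,\qquad\text{where}\qquad \rho=\frac{\sum_B|\det B|\,\lambda^B}{\sum_B(\det B)^2\lambda^B}.$$

**Proof.** See appendix. ∎

The factor $k^{-\ell}$ is the chance that, for each type, the number of individuals who choose a same-type team is divisible by $k$. When $\ell=0$, the limiting probability is $\rho$ itself.

To illustrate, return to Section 2.1. Rescale so that $f_x=1$, and put $p=q/2$. Then $\det H=2p^3(2-3p)^2$. The triangle has weight $p^6$ and is the only basis with $|\det B|>1$. Hence $\rho=1-2p^6/\det H$, which is the formula given there.

In general, $\rho$ involves a number of bases that is exponential in $D$. Our main results evaluate it.

### 4.2 Many Types

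We now consider sequences of limit markets with $m\to\infty$.

**Assumption 2 (diffuse market).** There is a constant $\kappa\ge1$ such that, for all $m$, $x$ and $\tau$,
$$f_x\le\frac\kappa m,\qquad (1-q_x)f_x\ge\frac1{\kappa m},\qquad \mu_\tau\le\frac{\kappa}{m^k}.$$

No symmetry is required, and the family $\mathcal T$ is otherwise unrestricted. Define a matrix $T$ by $T_{xx}=0$ and
$$T_{xy}=\frac{\sum_{\tau\supseteq\{x,y\}}\mu_\tau}{f_x\,\bigl(k-(k-1)q_x\bigr)}\qquad(x\ne y).$$
The numerator is the mass of teams in which types $x$ and $y$ work together. Let $\theta$ be the spectral radius of $T$, and set
$$F(T)=\begin{cases}\sqrt{\det(I-T)/\det(I+T)}&\text{if }\theta<1,\\[2pt]0&\text{if }\theta\ge1.\end{cases}$$

**Theorem 2.** *Under Assumptions 1 and 2, $\rho-F(T)\to0$ as $m\to\infty$.*

**Proof.** See appendix. ∎

**Theorem 3.** *Under Assumptions 1 and 2, for every $\gamma>0$ there is a $c>0$, depending only on $k$, $\kappa$ and $\gamma$, such that for all large $m$,*
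$$\theta\ge1+\gamma\quad\Longrightarrow\quad k^{-m^k}\le\rho\le e^{-cm^k}.$$

**Proof.** See appendix. ∎

### 4.3 The Participation Threshold

Row $x$ of $T$ sums to
$$\frac{(k-1)q_x}{k-(k-1)q_x}.\tag{1}$$
This is increasing in $q_x$, and equals one at $q^*=k/(2k-2)$. The spectral radius lies between the smallest and the largest row sum, which gives the following.

**Corollary 4.1.** *Suppose that Assumptions 1 and 2 hold and that only mixed teams can form. Let $q$ be a constant.*

*(i) If $q_x\le q<q^*$ for all $x$, then $\lim_NP_N$ stays bounded away from zero as $m\to\infty$.*

*(ii) If $q_x\ge q^*$ for all $x$, then $\lim_NP_N\to0$ as $m\to\infty$.*

*(iii) If $q_x\ge q>q^*$ for all $x$, then $\lim_NP_N=\exp(-\Theta(m^k))$.*

**Proof.** See appendix. ∎

Two symmetric cases are explicit. In both, $\theta$ is given by (1) with $q_x=q$.

In Section 2.3, the nonzero eigenvalues of $T$ are $\theta$, $-\theta/2$ and $-\theta/2$, with $\theta=2q/(3-2q)$. This gives the formula stated there.

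If instead all types have the same size and all sets of $k$ types are equally frequent, the eigenvalues are $\theta$ and, with multiplicity $m-1$, $-\theta/(m-1)$. For $q<q^*$ we obtain
$$\rho\;\longrightarrow\;\exp\Bigl(\frac{q}{2q^*-q}\Bigr)\sqrt{1-\frac q{q^*}} .$$

## 5 The Roommate Problem

For pairs, $q^*=1$. Assumption 2 therefore keeps the market below the threshold.

**Corollary 5.1.** *Let $k=2$. Under Assumptions 1 and 2,*
$$\lim_{N\to\infty}P_N=2^{-\ell}\left(\sqrt{\frac{\det(I-T)}{\det(I+T)}}+o(1)\right)\qquad\text{as }m\to\infty,$$
*where $T_{xy}=\mu_{xy}/\bigl(f_x(2-q_x)\bigr)$ for $x\ne y$. The square root is bounded away from zero.*

**Proof.** See appendix. ∎

When every type can match with itself, the probability of existence is thus of order $2^{-m}$. This holds however large the population is, and even if every $n_x$ is even. With idiosyncratic tastes, the parity that matters is that of the number of individuals who *choose* their own type. These $m$ parities account for the whole exponential decay, while odd cycles across types cost only a bounded factor. For larger teams above the threshold, the cost of cycles dominates, since $m^k$ is much larger than $m$.

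## 6 Conclusion

In diffuse logit markets, the existence of a stable matching depends on how many people stay outside the teams. Outside options anchor transfers and cut the chains of indifference that link one composition to another. For pairs, any nonvanishing share of outsiders is enough. For mixed teams of size $k$ with equal participation rates, the share must exceed $(k-2)/(2k-2)$.

These results concern exact stability, and they do not conflict with the approximate stability of large markets. They are also iterated limits: we have not determined how fast the population must grow with the number of types. That rate, the behavior inside the critical window, and the location of the threshold for other distributions of tastes remain open.

## A Appendix: Proofs

### A.1 Proof of Proposition 1

For $y\in\mathbb R^d$, let $\mathrm{LP}(y)$ be the program
$$\max\sum_{i,s}z_{is}\bigl(U_s(0)+\varepsilon^i_s\bigr)\quad\text{subject to}\quad\sum_{i,s}z_{is}a_s=y,$$
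where each $z_i$ is a probability vector on the options of $i$. Its dual minimizes
$$\sum_i\max_s\bigl(U_s(\alpha)+\varepsilon^i_s\bigr)-\alpha\cdot y .$$
A feasible $z$ and a vector $\alpha$ are both optimal if and only if $z$ uses only options that are best at $\alpha$. Every matching gives an integer feasible point of $\mathrm{LP}(0)$, whose value is its total surplus.

Let $\alpha_N$ minimize $\Psi$ with $n_x/N$ in place of $f_x$. Then $\alpha_N\to\alpha^*$.

**Step 1: certificates.** Fix $\omega\in\mathbb R^d$ such that, for every basis $B$, no coordinate of $B^{-1}\omega$ is zero. Let $\mathcal W_B$ be the set of $w\in\mathbb R^B$ such that $Bw\in\mathbb Z^d$ and $w+\nu B^{-1}\omega\in(0,1)^B$ for all small $\nu>0$.

The last condition puts each coordinate of $w$ in a prescribed one of the intervals $[0,1)$ and $(0,1]$. Thus $\mathcal W_B$ is a set of representatives of $B^{-1}\mathbb Z^d/\mathbb Z^d$. It has $|\det B|$ elements, exactly one of which is an integer vector.

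Take a basis $B$, a vector $w\in\mathcal W_B$, and $r\in(\mathbb Z/k)^\ell$. Write $e=\{s_e,s'_e\}$ for $e\in B$. A *certificate of kind* $(B,w,r)$ consists of a vector $\alpha$ with $|\alpha-\alpha_N|\le N^{-1/4}$ and distinct individuals $(i_e)_{e\in B}$ such that:

- (a) at $\alpha$, the best options of $i_e$ are exactly $s_e$ and $s'_e$, and every other individual $i$ has a unique best option $s(i)$;
- (b) $\sum_{\text{other }i}a_{s(i)}+\sum_{e}(a_{s_e}+w_eb_e)=0$;
- (c) among these other individuals, the numbers who choose the $\ell$ same-type options are congruent to $r$ modulo $k$.

There is at most one certificate. To see this, put weight $(w+\nu B^{-1}\omega)_e$ of $i_e$ on $s'_e$ and the rest on $s_e$, and assign everyone else to her best option. For small $\nu$ this solves $\mathrm{LP}(\nu\omega)$, and both weights of each $i_e$ are positive. Every dual solution must therefore leave each $i_e$ indifferent. Since $B$ is invertible, $\alpha$ is the unique dual solution. Two certificates thus have the same $\alpha$, and (a)–(c) show that they coincide.

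Taking $\nu=0$ gives a solution $z$ of $\mathrm{LP}(0)$. It is the only one, since any solution uses only options that are best at $\alpha$, and (b) determines $w$.

**Step 2: their probabilities.** Fix the individuals $(i_e)$. Their indifference conditions make $\alpha$ an affine function of the differences $\varepsilon^{i_e}_{s_e}-\varepsilon^{i_e}_{s'_e}$. Changing variables from these differences to $\alpha$ has Jacobian $|\det B|$. The density for one individual to be tied between $s$ and $s'$, with all other options worse, is
$$\int e^{U_s-v}\,e^{U_{s'}-v}\exp\Bigl(-\sum_{s''}e^{U_{s''}-v}\Bigr)dv=p_s(\alpha)\,p_{s'}(\alpha).$$

Let $S_N(\alpha)\in\mathbb Z^d\times(\mathbb Z/k)^\ell$ record the sum of the $a_{s(i)}$ and the same-type counts over the other $N-d$ individuals. Conditions (b) and (c) say that $S_N(\alpha)$ equals a fixed point $\zeta$. Summing over the choices of $(i_e)$, the probability of kind $(B,w,r)$ is
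$$(1+o(1))\,N^d\,|\det B|\,\lambda^B\int_{|\alpha-\alpha_N|\le N^{-1/4}}\Pr\bigl(S_N(\alpha)=\zeta\bigr)\,d\alpha .\tag{2}$$

Put $\alpha=\alpha_N+h/\sqrt N$ with $h$ fixed. The $\mathbb Z^d$ component of $S_N(\alpha)$ has mean $\sqrt N\,Hh+o(\sqrt N)$ and covariance $NH+o(N)$.

Each summand equals $(0,0)$ when the individual stays single. The values of all the options generate $\mathbb Z^d\times(\mathbb Z/k)^\ell$, and their probabilities have positive limits. The characteristic function of $S_N(\alpha)$ is therefore exponentially small outside any neighborhood of the trivial character. Near that character its modulus is at most $e^{-cN|\cdot|^2}$. Fourier inversion gives
$$N^{d/2}\Pr\bigl(S_N(\alpha)=\zeta\bigr)\to k^{-\ell}g(Hh),$$
where $g$ is the density of $\mathcal N(0,H)$.

Since $\int g(Hh)\,dh=1/\det H$, Fatou's lemma shows that the lower limit of (2) is at least
$$\frac{|\det B|\,\lambda^B}{k^\ell\det H}.\tag{3}$$
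There are $k^\ell|\det B|$ kinds with basis $B$, so by Cauchy–Binet the numbers (3) sum to one. The kinds are disjoint events. Hence each probability converges to (3), and a certificate exists with probability tending to one.

**Step 3: stability.** By the law of large numbers, we may also assume that at the certificate's $\alpha$ every option is the unique best option of at least $k$ individuals. We claim that a stable matching then exists if and only if $z$ is integer and its same-type counts are divisible by $k$.

If $z$ has these properties, form teams according to $z$. The payoffs $u_i=\max_s(U_s(\alpha)+\varepsilon^i_s)$ make this matching stable.

Conversely, let $u$ be the payoffs of a stable matching. We use the absence of blocking for each kind of option.

- For $\tau\in\mathcal T$, we have $\sum_{x\in\tau}\min_{i\text{ of type }x}(u_i-\varepsilon^i_{x\tau})\ge\Phi_\tau$. Moreover, $z$ puts the same mass on each slot of $\tau$.
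- On a same-type option $s$, $z$ puts mass at least $k$, and at most one per individual. The $z$-weighted average of $u_i-\varepsilon^i_s$ is thus at least the average of its $k$ smallest values, which is at least $U_s(0)$.
- Each $u_i$ is at least the shock of $i$ for staying single.

Adding up, $\sum_iu_i$ is at least the value of $z$. The stable matching therefore solves $\mathrm{LP}(0)$, and it coincides with $z$. This proves the claim.

For each basis, exactly one pair $(w,r)$ satisfies the condition in the claim. Summing (3) over bases completes the proof. ∎

### A.2 Bases and Forests

Merge the single option and the same-type option of type $x$ into one option $0_x$, of probability $1-q_x$. This does not change $\rho$: both options have $a_s=0$, and no basis contains two margins with the same vector. The slots and the $0_x$ will be called *vertices*. A set of margins is a graph on the vertices, and each of its components lies within one type.

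A *root system* $R$ selects one slot $R(\tau)$, called a root, in each composition. It *fits* a set $B$ of $d$ margins if $B$ is a spanning forest in which each tree contains exactly one vertex that is a root or a $0_x$. Let $\pi(B)\le k^D$ be the number of root systems that fit $B$.

When $R$ fits $B$, define a directed graph $\Gamma$ on $\mathcal T$. It has an arc $\tau\to\tau'$, for $\tau\ne\tau'$, if some slot of $\tau$ lies in the tree of $R(\tau')$. We also write $\Gamma$ for its adjacency matrix.

**Lemma A.1.** *Every basis has $\pi(B)\ge1$. If $R$ fits $B$, then $|\det B|=|\det(I+\Gamma)|$ and $\pi(B)=\operatorname{per}(I+\Gamma)$.*

**Proof.** If $B$ contains a cycle, its vectors are dependent and no $R$ fits it. Otherwise $B$ is a forest with $kD+m$ vertices and $(k-1)D$ edges. It then has exactly $D$ trees that contain no $0_x$. Let $M$ be the $D\times D$ matrix whose entry for a composition and such a tree is $1$ if the composition has a slot in the tree, and $0$ otherwise. A composition has at most one slot in a tree, since its types are distinct.

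The map $s\mapsto a_s$ identifies $\mathbb Z^d$ with the free abelian group on the slots, modulo the sum of the slots of each composition. Taking the further quotient by the $b_e$, $e\in B$, identifies the slots within each tree and kills those in the trees of the $0_x$. Thus $B$ and $M^\top$ have isomorphic cokernels, and $|\det B|=|\det M|$.

The root systems that fit $B$ correspond to the nonzero terms of the permanent of $M$. Given one of them, labeling each tree by the composition of its root turns $M$ into $I+\Gamma$. ∎

Consider the following *pointer model*, with law $\mathbb Q$. Choose $R$ uniformly. Each slot that is not a root then points, independently, to a vertex of its own type drawn according to $p$.

Let $\mathbb P$ be $\mathbb Q$ conditioned on the pointers having no cycle, where a loop counts as a cycle. Under $\mathbb P$, the pointers form a forest $B$ that $R$ fits. If $s$ is a slot of $\tau$, then $\lambda_{\{s,s'\}}=\mu_\tau p_{s'}$. Each fitting pair $(R,B)$ therefore has probability $\lambda^B/Z$, where
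$$Z=\sum_B\pi(B)\lambda^B .$$
Let $\mathbb P_0$ be the law under which $R$ is uniform and $B$ given $R$ is distributed as under $\mathbb P$. We write $\mathbb E$ and $\mathbb E_0$ for the expectations under $\mathbb P$ and $\mathbb P_0$.

Define
$$\sigma_x=1-\frac{k-1}kq_x,\qquad t_{x\tau}=\frac{p_{x\tau}}{k\sigma_x},\qquad\text{so that}\qquad T_{xy}=\sum_{\tau\supseteq\{x,y\}}t_{x\tau}\quad(x\neq y),$$
and
$$\delta_x=\sum_{\tau\ni x}t_{x\tau}\bigl(k\,\mathbf 1\{R(\tau)=(x,\tau)\}-1\bigr),\qquad W=\prod_x(1+\delta_x).$$
The total probability of $0_x$ and the roots of type $x$ is $\sigma_x(1+\delta_x)$.

Let $p'$ be the vector of probabilities of the non-root slots of type $x$. By the matrix-tree theorem, the pointers of that type have no cycle with conditional probability
$$\det(I-\mathbf 1p'^{\top})=\sigma_x(1+\delta_x).$$
Consequently $d\mathbb P/d\mathbb P_0=W/\mathbb E_0W$, and
$$Z=\prod_\tau\bigl(k\mu_\tau^{k-1}\bigr)\prod_x\sigma_x\cdot\mathbb E_0W .\tag{4}$$

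**Lemma A.2.** *We have*
$$\rho=\frac{\mathbb E_0W}{\det(I+T)}\;\mathbb E\,\frac{|\det B|}{\pi(B)}\qquad\text{and}\qquad\rho^2\le\frac{\mathbb E_0W}{\det(I+T)}\;\mathbb E\,\frac1{\pi(B)} .$$

**Proof.** Write $H=H_0-\sum_xL_xL_x^\top/f_x$, where
$$H_0=\sum_\tau\mu_\tau\sum_{x\in\tau}a_{x\tau}a_{x\tau}^\top,\qquad L_x=\sum_{\tau\ni x}\mu_\tau a_{x\tau}.$$
The matrix $H_0$ is block diagonal, with a block $\mu_\tau(I+\mathbf 1\mathbf 1^\top)$ of size $k-1$ for each $\tau$. Hence $\det H_0=\prod_\tau k\mu_\tau^{k-1}$ and
$$L_x^\top H_0^{-1}L_y=\sum_{\tau\supseteq\{x,y\}}\mu_\tau\bigl(\mathbf 1\{x=y\}-1/k\bigr).$$
The matrix determinant lemma gives $\det H=\det H_0\prod_x\sigma_x\cdot\det(I+T)$. With (4), this yields
$$Z/\det H=\mathbb E_0W/\det(I+T),$$
and the first formula follows from Lemma A.1.

By Cauchy–Schwarz, $\bigl(\sum_B|\det B|\lambda^B\bigr)^2\le\det H\cdot\sum_{B\text{ basis}}\lambda^B$. The last sum is at most $Z\,\mathbb E[1/\pi(B)]$, which gives the inequality. ∎

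### A.3 Proof of Theorem 2

From now on Assumption 2 holds. Constants may depend on $k$ and $\kappa$ but not on $m$. The assumption implies
$$t_{x\tau}\le p_{x\tau}\le\kappa^2m^{1-k},\qquad T_{xy}\le\kappa^2/m,\qquad 1+\delta_x\ge\sigma_x(1+\delta_x)\ge1-q_x\ge\kappa^{-2}.$$
In particular, $\operatorname{tr}T^2\le\kappa^4$.

Let $\Delta=\operatorname{diag}(kf_x\sigma_x)$. The matrix $\Delta T$ is symmetric, and $\Delta$ has bounded condition number. Thus $T$ has real eigenvalues, and
$$\mathbf 1^\top T^j\mathbf 1\le Cm\theta^j\qquad(j\ge0).\tag{5}$$

Writing $\mathbf 1_\tau$ for the indicator vector of $\tau$, we also have
$$\Delta(I+T)=\operatorname{diag}\bigl(kf_x(1-q_x)\bigr)+\sum_\tau\mu_\tau\mathbf 1_\tau\mathbf 1_\tau^\top\succeq\kappa^{-2}\Delta .$$
So the eigenvalues of $I+T$ are at least $\kappa^{-2}$. On $[\kappa^{-2}-1,\infty)$ we have $\log(1+z)\ge z-Cz^2$. Since $\operatorname{tr}T=0$, it follows that
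$$\det(I+T)\ge c>0 .\tag{6}$$

Finally, put
$$\eta=\frac12\sum_\tau\ \sum_{x,y\in\tau,\;x\ne y}t_{x\tau}t_{y\tau}\ \le\ \frac12\operatorname{tr}T^2 .$$

**Lemma A.3.** *Under $\mathbb P_0$, $\max_x|\delta_x|\to0$ in probability. Moreover, $\mathbb E_0W^2=O(1)$ and $\mathbb E_0W=e^{-\eta}+o(1)$.*

**Proof.** Each $\delta_x$ is a sum of at most $m^{k-1}$ independent centered terms of size $O(m^{1-k})$. By Hoeffding's inequality, $\max_x|\delta_x|\le m^{-2/5}$ except with probability $2me^{-cm^{1/5}}$. On that event,
$$W=\exp\bigl(Y-V/2+O(m^{-1/5})\bigr),\qquad Y=\sum_x\delta_x,\quad V=\sum_x\delta_x^2 .$$

Grouping by composition, $Y$ is a sum of at most $m^k$ independent centered terms of size $O(m^{1-k})$. Hence $\mathbb E_0e^{2Y}=O(1)$ and $\mathbb E_0e^Y=\exp(\tfrac12\operatorname{Var}Y+o(1))$. Since $0<W\le e^Y$, the second moment of $W$ is bounded.

Resampling one root changes at most $k$ of the $\delta_x$, each by $O(m^{1-k})$, and $\mathbb E_0\delta_x^2=O(m^{1-k})$. The Efron–Stein inequality gives $\operatorname{Var}V=O(m^{3-2k})\to0$. By uniform integrability,
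$$\mathbb E_0W=\exp\bigl(\tfrac12\operatorname{Var}Y-\tfrac12\mathbb E_0V\bigr)+o(1)=\exp\Bigl(\tfrac12\sum_{x\ne y}\operatorname{Cov}(\delta_x,\delta_y)\Bigr)+o(1).$$
For $x\neq y$, $\operatorname{Cov}(\delta_x,\delta_y)=-\sum_{\tau\supseteq\{x,y\}}t_{x\tau}t_{y\tau}$. This completes the proof. ∎

By Cauchy–Schwarz, Lemma A.3 implies that for every event $\mathcal E$,
$$\mathbb P(\mathcal E)\le C\sqrt{\mathbb P_0(\mathcal E)} .\tag{7}$$

**Lemma A.4.** *Fix $R$. Let $s_1,\dots,s_v$ be distinct non-root slots and $r_1,\dots,r_v$ distinct roots, with $s_i$ and $r_i$ of type $x_i$. The conditional probability that each $s_i$ lies in the tree of $r_i$ is at most*
$$\prod_{i=1}^v\frac{p_{r_i}}{\sigma_{x_i}(1+\delta_{x_i})}.$$
*For fixed $v$, it is at least $1-O(1/m)$ times this product.*

**Proof.** Wilson's algorithm samples a forest with given roots, with probability proportional to the product of its edge weights, as follows. Take the vertices in any order. From each one, run the weighted random walk until it hits the forest built so far, and add the loop erasure of its path. With our weights, the steps of the walk are independent draws from $p$ within the type, and the initial forest consists of the roots and the $0_x$.

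Start with $s_1,\dots,s_v$. Give each its own independent walk, continued until it first meets a root or $0_{x_i}$. The endpoints are independent of each other and of the vertices visited earlier. The $i$-th endpoint is $r_i$ with probability $p_{r_i}/(\sigma_{x_i}(1+\delta_{x_i}))$.

If $s_1,\dots,s_{i-1}$ have been attached to $r_1,\dots,r_{i-1}$, the tree of $r_i$ is still a single vertex. Then $s_i$ can be attached to $r_i$ only if its own endpoint is $r_i$. This gives the upper bound.

The walks have geometric lengths with bounded means, and each slot has probability $O(1/m)$. With probability $1-O(1/m)$ the walks are therefore disjoint before their endpoints. In that case each $s_i$ is attached to its own endpoint, which gives the lower bound. ∎

**Step 1: configurations.** A *configuration* consists of distinct compositions $\tau_1,\dots,\tau_v$, types $x_i\in\tau_i$, and a set of arcs $i\to j$ with $x_j\in\tau_i\setminus\{x_i\}$. We require that every index has an incoming arc, and that arcs leaving the same index lead to distinct types.

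The configuration is *present* if $R(\tau_i)=(x_i,\tau_i)$ for all $i$ and, for each arc $i\to j$, the slot $(x_j,\tau_i)$ lies in the tree of $(x_j,\tau_j)$. Every subgraph of $\Gamma$ in which all in-degrees are positive is a present configuration. The *weight* of a configuration is $\prod_it_{x_i\tau_i}$.

Apply Lemma A.4 to one incoming arc for each index. For any $\beta\in(0,1)$,
$$\mathbb P(\text{present})\le(Cm^{1-k})^v,\qquad\mathbb P_0\bigl(\text{present},\ \max_x|\delta_x|\le\beta\bigr)\le(1-\beta)^{-v}\prod_it_{x_i\tau_i}.\tag{8}$$

If the configuration is a union of disjoint cycles and $v$ is fixed, then, uniformly,
$$\mathbb P(\text{present})=(1+o(1))\prod_it_{x_i\tau_i}.\tag{9}$$
Indeed, by Lemma A.4 the ratio of the probability to the weight is
$$(1+o(1))\;\mathbb E_0\Bigl[W\prod_i(1+\delta_{x_i})^{-1}\Bigm|R(\tau_i)=(x_i,\tau_i)\text{ for all }i\Bigr]\Big/\mathbb E_0W .$$
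Overwriting $v$ roots changes at most $kv$ of the numbers $1+\delta_x$, each by a factor $1+O(1/m)$. The conditioning can thus be dropped, and Lemma A.3 gives (9).

**Step 2: short cycles.** It suffices to prove the theorem along subsequences on which $\theta$, $\eta$ and every $\operatorname{tr}T^j$ converge. Let $C_j$ be the number of cycles of length $j$ in $\Gamma$, and put
$$\Lambda_j=\frac{\operatorname{tr}T^j}{j}-\eta\,\mathbf 1\{j=2\}\qquad(j\ge2).$$
We claim that under $\mathbb P$, any finitely many of the $C_j$ converge in law to independent Poisson variables with means $\lim\Lambda_j$. We check the joint factorial moments, which are sums over tuples of distinct cycles of given lengths.

First consider tuples in which two cycles meet. Their union is a configuration on $v$ compositions, with $v$ bounded, in which some index has two outgoing arcs. There are $m^v$ choices of the types $x_i$. Each composition must contain two prescribed types, and one of them must contain three. There are thus $O(m^{(k-1)v-1})$ such configurations. By (8), they contribute $O(1/m)$.

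For tuples of disjoint cycles we use (9). If repeated compositions were allowed, the total weight of the cycles of length $j$ would be $\operatorname{tr}T^j/j$. The total weight of tuples would be the product of these numbers.

The cycles of length two with $\tau_1=\tau_2$ have total weight exactly $\eta$. Every other repetition, within a cycle or between cycles, contributes $O(1/m)$. For $k\ge3$, a repetition saves a factor $m^{k-2}$ in the choice of compositions. For $k=2$, it forces two of the types $x_i$ to coincide, which saves a factor $m$. The factorial moments are therefore asymptotic to the corresponding products of the $\Lambda_j$, and the claim follows.

**Step 3: the case $\lim\theta\ge1$.** For even $j\ge4$ we have $\Lambda_j\ge\theta^j/j$. The sum of the limiting means therefore diverges, and the number of cycles of $\Gamma$ tends to infinity in probability. The permanent $\pi(B)$ exceeds this number, so $\mathbb E[1/\pi(B)]\to0$. Lemmas A.2 and A.3, together with (6), give $\rho\to0$.

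We also have $F(T)\to0$. Indeed, whenever $\theta<1$, the identity $\operatorname{tr}T=0$ and the inequality $1-z\le e^{-z}$ give $\det(I-T)\le(1-\theta)e^\theta$.

**Step 4: the case $\lim\theta<1$.** Fix $\bar\theta\in(\lim\theta,1)$ and $\beta>0$ with $\theta_1=\bar\theta/(1-\beta)<1$. Constants may now depend on $\bar\theta$. Since $|\operatorname{tr}T^j|\le\kappa^4\bar\theta^{\,j-2}$, the second bound in (8) gives
$$\mathbb P_0(\Gamma\text{ has a cycle longer than }L)\le o(1)+C\sum_{j>L}\theta_1^j .\tag{10}$$

Next we show that the cycles of $\Gamma$ are disjoint with probability tending to one. Suppose that two distinct cycles meet. Go around the first one, ending at a composition where the second leaves it. Then follow the second until just before it returns to the first. This gives a path $1\to\dots\to v$ with two further arcs $a\to1$ and $v\to b$, where $b\le a\le v$ and index $a$ has two outgoing arcs.

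Fix $v$, $a$ and $b$, and sum the weights of these configurations, first over the compositions.

- An index $i\notin\{a,v\}$ contributes at most $T_{x_ix_{i+1}}$.
- Index $a$ contributes $O(m^{-2})$, since $\tau_a$ contains three prescribed types.
- Index $v$, if it differs from $a$, contributes $O(m^{-1})$.

Now sum over the types, applying (5) to $x_1,\dots,x_a$ and, if $v>a$, to $x_{a+1},\dots,x_v$. The total is $O(\bar\theta^{\,v}/m)$. By (8),
$$\mathbb P_0(\text{two cycles meet})\le o(1)+\frac Cm\sum_vv^2\theta_1^v\to0 .\tag{11}$$
By (7), the events in (10) and (11) are also negligible under $\mathbb P$, when $m$ and then $L$ tend to infinity.

When the cycles of $\Gamma$ are disjoint, each multiplies $\operatorname{per}(I+\Gamma)$ by $2$. A cycle of length $j$ multiplies $\det(I+\Gamma)$ by $1+(-1)^{j-1}$. So $|\det B|/\pi(B)$ equals one if there is no even cycle, and zero otherwise. This ratio always lies in $[0,1]$. Step 2 now gives
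$$\mathbb E\,\frac{|\det B|}{\pi(B)}=\exp\Bigl(-\sum_{j\text{ even}}\Lambda_j\Bigr)+o(1)=e^{\eta}\sqrt{\det(I-T^2)}+o(1).$$
By Lemmas A.2 and A.3 and by (6),
$$\rho=\frac{\sqrt{\det(I-T^2)}}{\det(I+T)}+o(1)=F(T)+o(1).\qquad∎$$

### A.4 Proof of Theorem 3

By Lemma A.1, $|\det B|\le\pi(B)\le k^D$. Hence $\rho\ge k^{-D}\ge k^{-m^k}$.

For the upper bound we may assume $\gamma\le1$. Constants may now depend on $\gamma$. In the pointer model, let $G$ be the directed graph on the vertices that consists of the pointers, together with an arc from each root to every other slot of its composition.

**Lemma A.5.** *If $\theta\ge1+\gamma$, then $\mathbb Q(G\text{ is acyclic})\le e^{-cm^k}$ for large $m$.*

**Proof.** *A test vector.* Let $\varphi\ge0$ satisfy $T\varphi=\theta\varphi$ and $\max_x\varphi_x=1$. Put $\beta=\gamma/(4k)$ and $J=\lceil4\kappa^2/\gamma\rceil$. For some $0\le j<J$, at most $m/J$ types have $\varphi_x\in[\beta^{j+1},\beta^j)$. Define
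$$\mathcal X_+=\{x:\varphi_x\ge\beta^j\},\qquad\psi=\varphi\,\mathbf 1_{\mathcal X_+}.$$
The row sums of $T$ are at most $k-1$ and its entries are at most $\kappa^2/m$. The types outside $\mathcal X_+$ therefore contribute at most $(k-1)\beta^{j+1}+\kappa^2\beta^j/J\le\gamma\beta^j/2$ to any coordinate of $T\varphi$. Hence
$$(T\psi)_x\ge(1+\gamma/2)\psi_x\quad\text{and}\quad\psi_x\ge\beta^J\qquad\text{for all }x\in\mathcal X_+ .\tag{12}$$
Applying (12) where $\psi_x=1$ shows that $|\mathcal X_+|\ge m/\kappa^2$.

*A removal process.* Remove vertices one at a time, according to a fixed rule. A vertex may be removed once all its out-neighbors in $G$ have been removed. The graph is acyclic if and only if every vertex is eventually removed. Let $u_x$ be the total probability of the removed vertices of type $x$.

Reveal a pointer only when its target is removed. When a vertex $s'$ of type $x$ is removed, each unrevealed pointer of that type points to it independently, with probability $p_{s'}/(1-u_x)$. Here $u_x$ is taken just before the removal.

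The process therefore has the same law as the following one. Give each slot $s$ an independent uniform variable $V_s$ on $(0,1)$. Declare a non-root slot $s$ of type $x$ removable as soon as $V_s\le u_x$. We work with this version.

*Crossing times.* Let $\xi>0$ and $c_0\in(0,\kappa^{-2})$ be small constants, and put $v_x=1-\xi\psi_x$. Say that $x\in\mathcal X_+$ *crosses* when $u_x$ first exceeds $v_x$. If all vertices are removed, every type in $\mathcal X_+$ crosses. Let $\mathcal A$ be the set of the first $\lceil c_0m\rceil$ types to do so.

Just before a type $x\in\mathcal A$ crosses, we have $u_x\le v_x$, and $u_y\le v_y$ for every $y\notin\mathcal A$. So each slot $(x,\tau)$ removed up to and including that step satisfies one of two conditions:

- it is not a root, and $V_{x\tau}\le v_x$;
- it is a root, and $V_{y\tau}\le v_y$ for all $y\in\tau\setminus\mathcal A$.

Let $I_{x\tau}$ be the indicator that one of these conditions holds. Then
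$$Y_x:=1-q_x+\sum_{\tau\ni x}p_{x\tau}I_{x\tau}>v_x\qquad\text{for all }x\in\mathcal A.\tag{13}$$

*The probability of (13).* Fix a deterministic set $\mathcal A\subseteq\mathcal X_+$ of size $\lceil c_0m\rceil$. For $x\in\mathcal A$, the mean of $I_{x\tau}$ is
$$\frac{k-1}kv_x+\frac1k\prod_{y\in\tau\setminus\mathcal A}v_y,\qquad\text{and}\qquad\prod_{y\in\tau\setminus\mathcal A}v_y\le1-\xi(1-k\xi)\sum_{y\in\tau\setminus\mathcal A}\psi_y .$$
Recall that $\frac1k\sum_{\tau\supseteq\{x,y\}}p_{x\tau}=\sigma_xT_{xy}$. The mean of $Y_x-v_x$ is therefore at most
$$\xi\sigma_x\Bigl[\psi_x-(1-k\xi)\Bigl((T\psi)_x-\frac{\kappa^2|\mathcal A|}m\Bigr)\Bigr].$$
By (12) and $\sigma_x\ge1/k$, we can choose $\xi$ and $c_0$ so that this is at most a negative constant for large $m$.

Up to a constant, $\sum_{x\in\mathcal A}Y_x$ is a sum of independent terms, one for each composition. There are at most $m^k$ terms, each of size $O(m^{1-k})$. Event (13) requires the sum to exceed its mean by at least a constant times $m$. By Hoeffding's inequality, this has probability at most $\exp(-c'm^2/m^{2-k})=e^{-c'm^k}$. A union bound over the at most $2^m$ sets $\mathcal A$ completes the proof. ∎

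We now pass from one cycle to exponentially many root systems. For $\mathcal S\subseteq\mathcal T$, let $G-\mathcal S$ be $G$ with all slots of the compositions in $\mathcal S$ deleted.

**Lemma A.6.** *If $\pi(B)\ge1$, there are a root system $R$ that fits $B$ and a set $\mathcal S$ with $|\mathcal S|\le\log_2\pi(B)$ such that $G-\mathcal S$ is acyclic. Here the pointers are the edges of $B$, oriented toward the roots and the $0_x$.*

**Proof.** Start with all the root systems that fit $B$. While at least two remain, pick a composition on which they disagree and add it to $\mathcal S$. Keep only those root systems that take the least frequent of the values occurring there. Each step at least halves their number. After at most $\log_2\pi(B)$ steps a single $R$ remains, and it is the only fitting root system with its values on $\mathcal S$.

The pointers have no cycle, so a cycle of $G-\mathcal S$ would pass through roots. Its successive roots would give a closed walk in $\Gamma$, and hence a cycle of $\Gamma$, avoiding $\mathcal S$. For each arc $\tau\to\tau'$ of that cycle, replace $R(\tau)$ by the slot of $\tau$ in the tree of $R(\tau')$. This yields another fitting root system that agrees with $R$ on $\mathcal S$, a contradiction. ∎

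Let $c_1\in(0,1)$ be a small constant. Recall that $\mathbb E[1/\pi(B)]$ is the sum of $\lambda^B/Z$ over all $B$ with $\pi(B)\ge1$. The sets with $\pi(B)>2^{c_1m^k}$ contribute at most $2^{-c_1m^k}$. Applying Lemma A.6 to the others gives
$$\mathbb E\,\frac1{\pi(B)}\le2^{-c_1m^k}+\sum_{|\mathcal S|\le c_1m^k}\mathbb P(G-\mathcal S\text{ is acyclic}).\tag{14}$$

The event on which $\mathbb Q$ is conditioned has probability at least $\kappa^{-2m}$. Thus $\mathbb P\le\kappa^{2m}\mathbb Q$.

Under $\mathbb Q$, the event that $G-\mathcal S$ is acyclic depends only on the roots and pointers of compositions outside $\mathcal S$. Independently of it, all pointers from compositions in $\mathcal S$ go to the vertices $0_x$ with probability at least $\kappa^{-2k|\mathcal S|}$. When both events occur, $G$ is acyclic. By Lemma A.5,
$$\mathbb P(G-\mathcal S\text{ is acyclic})\le\kappa^{2m+2k|\mathcal S|}\,e^{-cm^k}.$$

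There are at most $(e/c_1)^{c_1m^k}$ sets $\mathcal S$ in (14). For $c_1$ small enough, the right-hand side of (14) is therefore at most $e^{-c''m^k}$ for large $m$. Lemmas A.2 and A.3, together with (6), give $\rho^2\le Ce^{-c''m^k}$. ∎

### A.5 Proofs of Corollaries 4.1 and 5.1

Suppose that $\theta\le\bar\theta<1$. Since $\operatorname{tr}T=0$,
$$-\log F(T)=\sum_{j\ge3,\ j\text{ odd}}\frac{\operatorname{tr}T^j}j\le\frac{\kappa^4\,\bar\theta}{1-\bar\theta}.$$
So $F(T)$ is bounded away from zero.

In Corollary 4.1, the row sums (1) give $\theta\le\bar\theta<1$ in case (i), $\theta\ge1$ in case (ii), and $\theta\ge1+\gamma$ for a constant $\gamma>0$ in case (iii). The three statements follow from Proposition 1 with $\ell=0$ and from Theorems 2 and 3.

In Corollary 5.1, the row sums are $q_x/(2-q_x)\le q_x\le1-\kappa^{-2}$. The result follows from Proposition 1, Theorem 2 and the bound above. ∎
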